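\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Vm}{V_{\max}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\Large\textbf{A Short Proof of the Regret Bound for Pessimistic Causal Reinforcement Learning with Mediators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Observational data for sequential decisions are often confounded, and they may contain few instances of some actions. The PESCAL algorithm of Wang, Shi, Luo and Sun handles both problems by combining front-door adjustment with a lower confidence bound on the distribution of a mediator. We give a short, self-contained proof of their main theorem, the regret bound for PESCAL, under the original assumptions. At a fixed state, PESCAL is an ordinary lower-confidence-bound rule for a bandit whose rewards are the \emph{estimated} values of the mediator. This gives one deterministic inequality, and the theorem follows by averaging it. The unspecified constant of the theorem can be taken to be $4c_1c_4$, where $c_1$ is the state coverage coefficient and $1/c_4$ is the lower bound on the mediator probabilities. A separate example shows that this constant is optimal up to a numerical factor.
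\end{abstract}

\section{Introduction}\label{sec:intro}

Offline reinforcement learning seeks a good policy from decisions recorded in the past. Two features of such records make this hard. The decision maker may have used information that was never logged, so the data are confounded. The decision maker may also have avoided some actions, so their effects are poorly estimated.

\citet{wang2024} study both problems in a mediated Markov decision process (M2DP), where an action affects the system only through an observed mediator. In their ride-hailing example, the action is a coupon and the mediator is the discount that the passenger finally sees. Their algorithm, pessimistic causal learning (PESCAL), penalizes the estimated mediator distribution. Their main result, Theorem~3, bounds its regret for any bounded estimator of the Q-function. The bound needs only pointwise confidence intervals, and the only action that must be well covered at each state is the optimal one. This paper gives a simpler proof of that theorem.

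\subsection{Contributions}

First, we shorten the argument. The original proof splits the regret into an underestimation error at the optimal action and an overestimation error at the chosen action. It expands these separately, following three estimators, a penalty and an additive shift through nested expectations. It also bounds the total variation error of the mediator estimator, splits twice on confidence events, and borrows estimates from the analysis of a second algorithm.

We instead compare the PESCAL score with a single auxiliary quantity, the estimated mediator value averaged under the true mediator distribution. Wherever the confidence intervals hold, the score is a lower bound for this quantity, however inaccurate the other two estimators are. One chain of inequalities then replaces both expansions. The shift cancels at once, the total variation bound for the mediator is not needed, and failed intervals are counted once. No result of \citet{wang2024} is used.

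Second, we determine the constant, which the original statement leaves unspecified. The original proof suggests that it is independent of the state coverage coefficient. We show that it cannot be, and that our constant has the best possible order. This lower bound plays no part in the proof of the regret bound.

\subsection{Related Works}

The closest work is \citet{wang2024}, and theirs is the only earlier proof of the bound that we know. When motivating PESCAL in a bandit example, they note that the adjusted mediator value does not depend on the action being scored. Our proof is built on that observation. Like theirs, it uses the performance difference identity of \citet{kakade2002}, Pinsker's inequality and a change of measure.

Front-door adjustment is due to Pearl \citep[see][]{pearl2009}. It was applied to confounded Markov decision processes by \citet{wang2021} and \citet{shi2022}. The argument that a lower-confidence-bound rule pays only for uncertainty at the optimal action is also standard. See \citet[Theorem~1]{buckman2020}, \citet{jin2021}, \citet{rashidinejad2021}, and the account in \citet[Section~4.1]{jiang2025}. Our contribution is the choice of the bandit to which it is applied.

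\subsection{Organization of the Paper}

Section~\ref{sec:prelim} gives the model and two elementary inequalities. Section~\ref{sec:pescal} describes the optimal policy and PESCAL. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses them. The complete proof of the regret bound is in Supplementary~\ref{pf:lemma} and~\ref{pf:main}. The lower bound is proved in Supplementary~\ref{pf:lower}.

\section{Preliminaries}\label{sec:prelim}

We first recall the setting of \citet{wang2024}, keeping their names for the constants. We then record the inequalities used in the proof.

\subsection{Confounded MDP with Mediator}

At time $t$ there is a state $S_t$, an unobserved confounder $C_t$, an action $A_t\in\cA$, a mediator $M_t\in\cM$ and a reward $R_t$. The sets $\cA$ and $\cM$ are finite. States and confounders may be discrete or continuous: they lie in standard Borel spaces, and all kernels and estimators are measurable. The initial state has law $\rho_0$. Given the past, $C_t$ has law $p_c(\cdot|S_t)$. In the offline data, $A_t$ is drawn from a law that depends on $(S_t,C_t)$, and we write $p_b(a|s)=\mathbb{P}(A_t=a\mid S_t=s)$. In terms of these kernels, the front-door condition reads as follows.

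\begin{assumption}[Front-door Criterion]\label{asm:fd}
Given all preceding variables, $M_t$ has law $p_m(\cdot|S_t,A_t)$, and the law of $(R_t,S_{t+1})$ depends only on $(S_t,C_t,M_t)$.
\end{assumption}

The model of \citet[Section~2.1]{wang2024} also has bounded rewards and a positive floor on the mediator probabilities:
\[
|R_t|\le R_{\max},\qquad c_4:=\sup_{s,a,m}\frac{1}{p_m(m|s,a)}<\infty .
\]
Summing $p_m(m|s,a)\ge 1/c_4$ over $m$ gives $|\cM|\le c_4$. The discount factor is $\gamma\in[0,1)$, and $\Vm=R_{\max}/(1-\gamma)$.

An online policy $\pi$ chooses actions without seeing the confounders, and all other kernels stay the same. Its return is $J(\pi)=\sum_{t\ge0}\gamma^t\E^\pi R_t$. Its discounted state distribution is $\rho^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb{P}^\pi(S_t\in\cdot)$.

\subsection{Two Elementary Inequalities}

If probability measures $\nu$ and $\mu$ satisfy $\nu\le c\mu$, then by Cauchy--Schwarz,
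\begin{equation}\label{eq:cm}
\Big|\int f\,d\nu\Big|\le\Big(\int f^2\,d\nu\Big)^{1/2}\le\Big(c\int f^2\,d\mu\Big)^{1/2}.
\end{equation}
For probability vectors $p$ and $p'$, Pinsker's inequality \citep[Lemma~2.5]{tsybakov2009} states that
\begin{equation}\label{eq:pinsker}
\sum_a|p(a)-p'(a)|\le\sqrt{2\,\KL(p\|p')},\qquad\text{where } \KL(p\|p')=\sum_a p(a)\ln\frac{p(a)}{p'(a)} .
\end{equation}

\section{Pessimistic Causal Learning}\label{sec:pescal}

\subsection{The Optimal Policy in a Confounded M2DP}

Once $C_t$ is integrated out, the online process is an ordinary discounted Markov decision process with bounded rewards and finitely many actions. Such a process has a deterministic stationary policy $\pi^*$ that is optimal from every state \citep{blackwell1965}. Its value function satisfies $V^*(s)=\max_a q^*(s,a)=q^*(s,\pi^*(s))$, where $q^*(s,a)$ is the online mean of $R_0+\gamma V^*(S_1)$ when action $a$ is taken at $s$. Both $|V^*|$ and $|q^*|$ are at most $\Vm$.

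The mediated optimal Q-function is the return from one \emph{offline} step followed by optimal play. We call its average over the offline action the mediator value $W$:
\begin{align*}
Q^*(s,a,m)&=\E[R_0+\gamma V^*(S_1)\mid S_0=s,A_0=a,M_0=m],\\
W(s,m)&=\sum_a p_b(a|s)\,Q^*(s,a,m).
\end{align*}
Values of $Q^*$ at actions with $p_b(a|s)=0$ receive zero weight throughout.

\begin{lemma}\label{lem:id}
Under Assumption~\ref{asm:fd}, the following hold.
\begin{enumerate}
\item[(i)] $q^*(s,a)=\sum_m p_m(m|s,a)\,W(s,m)$.
\item[(ii)] For a deterministic stationary policy $\pi$, let $g^\pi(s)=V^*(s)-q^*(s,\pi(s))\in[0,2\Vm]$. Then $(1-\gamma)[J(\pi^*)-J(\pi)]=\int g^\pi\,d\rho^\pi$.
\end{enumerate}
\end{lemma}

These are the front-door formula and the performance difference identity. Both are proved in Supplementary~\ref{pf:lemma}.

\subsection{Pessimistic Causal Q-learning}

From an offline dataset $\cD$, PESCAL obtains estimated distributions $\widehat p_b$ and $\widehat p_m$, an estimator $\widehat Q$ with $|\widehat Q|\le\Vm$, and interval half-widths $\Delta(s,a,m)\ge0$. These may be computed in any way and may be dependent. Any random seed is regarded as part of $\cD$. With $b=\inf_{s,a,m}\widehat Q(s,a,m)$, the learned policy is $\widetilde\pi(s)=\argmax_a L(s,a)$, where
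\begin{equation}\label{eq:score}
L(s,a)=\sum_{a',m}\{\widehat p_m(m|s,a)-\Delta(s,a,m)\}\,\widehat p_b(a'|s)\,\{\widehat Q(s,a',m)-b\}.
\end{equation}
Ties are broken by any measurable rule. Let $\rho^\cD$ be the mixture of the marginal laws of the states in $\cD$. The remaining hypotheses are Assumptions~2 and~3(i),(iii) of \citet{wang2024}.

\begin{assumption}[Pointwise Uncertainty Quantification]\label{asm:uq}
For each fixed $(s,a,m)$, the event $|\widehat p_m(m|s,a)-p_m(m|s,a)|>\Delta(s,a,m)$ has probability at most $\alpha$. On this event we say that the interval at $(s,a,m)$ fails.
\end{assumption}

\begin{assumption}[Coverage]\label{asm:cov}
There are finite constants $c_1$ and $c_3$, taken as small as possible, such that $\rho^\pi\le c_1\rho^\cD$ for every stationary $\pi$, and $p_b(\pi^*(s)|s)\ge1/c_3$ for every $s$.
\end{assumption}

\textbf{Intuition Behind the Proof.} The score $L(s,a)$ need not be a lower bound for $q^*(s,a)-b$, because the errors in $\widehat Q$ and $\widehat p_b$ are not penalized. So we fix the data and the state, and treat these two estimators as part of the environment. Consider the bandit in which arm $a$ draws $m$ from the true law $p_m(\cdot|s,a)$ and pays $\sum_{a'}\widehat p_b(a'|s)\{\widehat Q(s,a',m)-b\}$. These payments are known and nonnegative. Hence $L(s,a)$ is a lower confidence bound for the mean of arm $a$.

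\section{Theoretical Guarantees}\label{sec:theory}

Let $(S,A,M)$ be independent of $\cD$, with $S\sim\rho^\cD$, $A\sim p_b(\cdot|S)$ and $M\sim p_m(\cdot|S,A)$. Taking expectations over this triple and $\cD$, define
\begin{gather*}
\varepsilon_Q=\sqrt{\E\,(\widehat Q-Q^*)^2(S,A,M)},\qquad
\varepsilon_b=\sqrt{\E\,\KL\big(p_b(\cdot|S)\,\|\,\widehat p_b(\cdot|S)\big)},\\
\varepsilon_\Delta=\sum_m\sqrt{\E\,\Delta^2(S,A,m)}.
\end{gather*}

\begin{theorem}[Convergence of PESCAL]\label{thm:main}
Under Assumptions~\ref{asm:fd}--\ref{asm:cov},
\begin{equation}\label{eq:sharp}
\E[J(\pi^*)-J(\widetilde\pi)]\le\frac{2\sqrt{c_1c_4}\,\varepsilon_Q}{1-\gamma}
+\frac{\Vm}{1-\gamma}\Big[\sqrt{8c_1}\,\varepsilon_b+4\sqrt{c_1c_3}\,\varepsilon_\Delta+2c_1|\cA||\cM|\alpha\Big].
\end{equation}
In particular, with $C=4c_1c_4$,
\begin{equation}\label{eq:orig}
\E[J(\pi^*)-J(\widetilde\pi)]\le\frac{C\sqrt{c_1}\,\varepsilon_Q}{1-\gamma}
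+\frac{C\Vm}{1-\gamma}\Big[\sqrt{c_1}\,\varepsilon_b+\sqrt{c_1c_3}\,\varepsilon_\Delta+\alpha(|\cM|+|\cA|)\Big].
\end{equation}
\end{theorem}

The proof is in Supplementary~\ref{pf:main}. Theorem~3 of \citet{wang2024} is the statement that \eqref{eq:orig} holds for some $C>0$.

Up to numerical factors, the first three terms of \eqref{eq:sharp} are those obtained in their proof, which also absorbs $c_4$ into $C$. In the last term, their Supplementary~S.3 arrives at a numerical multiple of $\alpha(|\cM|+|\cA|)$ in place of $c_1|\cA||\cM|\alpha$. It does so by replacing failure indicators with $\alpha$ inside averages weighted by $\rho^{\widetilde\pi}$ and by $\widehat p_m$. These weights depend on the same data as the indicators, so Assumption~\ref{asm:uq} does not justify the replacement. The next result shows that no argument can give that smaller term.

\begin{theorem}[Optimality of the Constant]\label{thm:lower}
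Let $d,k,n\ge1$ be integers and let $0<\eta\le1/2$. There are a model and estimators that satisfy Assumptions~\ref{asm:fd}--\ref{asm:cov} with
\begin{gather*}
\gamma=8/9,\qquad R_{\max}=1,\qquad |\cA|=k+1,\qquad |\cM|=2n,\qquad \alpha=(2^dkn)^{-1},\\
c_1\le3(4/3)^d,\quad c_3\le2,\quad c_4=4n,\qquad
\varepsilon_Q\le2\eta,\quad\varepsilon_b=0,\quad\varepsilon_\Delta\le\sqrt\eta,
\end{gather*}
such that $c_1$ does not depend on $\eta$ and
\[
\E[J(\pi^*)-J(\widetilde\pi)]\ge\frac16\Big(\frac23\Big)^d\ge\frac{c_1|\cA||\cM|\alpha}{72}.
\]
\end{theorem}

The proof is in Supplementary~\ref{pf:lower}. Take $k=2n-1$ and let $\eta\to0$. The right side of \eqref{eq:orig} then tends to $324\,Cn\alpha$. Any $C$ that is valid for all $\eta$ must therefore satisfy
\[
C\ge\frac{k\,(4/3)^d}{1944}\ge\frac{c_1c_4}{23328}.
\]
Thus $4c_1c_4$ has the optimal worst-case order. Letting $d\to\infty$ shows that no constant depending only on $c_4$, $\gamma$, $R_{\max}$, $|\cA|$ and $|\cM|$ can work, even when $c_3\le2$.

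\section{Discussion}\label{sec:disc}

The regret bound for PESCAL reduces to a bandit inequality at each state and a change of measure. The proof uses the shift $b$ only through $0\le\widehat Q-b\le2\Vm$, so it also covers the choice $b=-\Vm$ suggested by \citet{wang2024}. Like their Theorem~3, Theorem~\ref{thm:main} takes the error of $\widehat Q$ as an input. We have not revisited their separate analysis of fitted Q-iteration.

Their conclusion that pointwise intervals suffice for consistency stands. Theorem~\ref{thm:lower} measures the price of such intervals: a learned policy can steer toward the states where they fail. The estimators in that example are deliberately unfavorable, and particular estimators may admit a smaller last term in \eqref{eq:sharp}.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

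\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\section{Proof of Lemma~\ref{lem:id}}\label{pf:lemma}

(i) By Assumption~\ref{asm:fd}, the mean of $R_0+\gamma V^*(S_1)$ given $(S_0,C_0,A_0,M_0)$ is a function $h(S_0,C_0,M_0)$, and $M_0$ is independent of $C_0$ given $(S_0,A_0)$. Hence $Q^*(s,a,m)=\E[h(s,C_0,m)\mid S_0=s,A_0=a]$. Averaging over $a\sim p_b(\cdot|s)$ gives $W(s,m)=\int h(s,c,m)\,p_c(dc|s)$. When $a$ is taken online at $s$, the pair $(C_0,M_0)$ has law $p_c(\cdot|s)\otimes p_m(\cdot|s,a)$. Integrating $h$ against this law proves (i).

\medskip\noindent
(ii) By the definition of $q^*$, we have $\E^\pi g^\pi(S_t)=\E^\pi[V^*(S_t)-\gamma V^*(S_{t+1})-R_t]$. Multiply by $\gamma^t$ and sum over $t\ge0$. The left side becomes $(1-\gamma)^{-1}\int g^\pi d\rho^\pi$. The right side telescopes to $\E V^*(S_0)-J(\pi)=J(\pi^*)-J(\pi)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{pf:main}

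We bound the loss at one state and then average.

\medskip\noindent\textbf{\textit{Step 1.}}
Fix $\cD$ and a state $s$, and drop $s$ from the notation. Write $a^*=\pi^*(s)$ and $\tilde a=\widetilde\pi(s)$. Let $F$ be the number of pairs $(a,m)$ whose interval fails at $s$. Put
\[
\widehat W(m)=\sum_a\widehat p_b(a)\widehat Q(a,m),\qquad
u(a)=\sum_m p_m(m|a)\{\widehat W(m)-b\},
\]
and let $e=\max_m|\widehat W(m)-W(m)|$. By Lemma~\ref{lem:id}(i), $|u(a)+b-q^*(a)|\le e$ for every $a$.

The score \eqref{eq:score} is $u$ with $p_m$ replaced by $\widehat p_m-\Delta$. If $F=0$, then $p_m-2\Delta\le\widehat p_m-\Delta\le p_m$. Since $0\le\widehat W-b\le2\Vm$ and $\tilde a$ maximizes $L$, this gives
\[
u(\tilde a)\ \ge\ L(\tilde a)\ \ge\ L(a^*)\ \ge\ u(a^*)-4\Vm\sum_m\Delta(a^*,m).
\]
If $F\ge1$, we use $g^{\widetilde\pi}\le2\Vm$. In both cases,
\begin{equation}\label{eq:point}
g^{\widetilde\pi}=q^*(a^*)-q^*(\tilde a)\le G+2\Vm F,\qquad\text{where } G=2e+4\Vm\sum_m\Delta(a^*,m).
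\end{equation}

\medskip\noindent\textbf{\textit{Step 2.}}
Keep $\cD$ and $s$ fixed, and let $\E_s$ average $(A,M)$ over the offline law $p_b(a)p_m(m|a)$. For each $m$, the law $p_b\otimes\delta_m$ is at most $c_4$ times this law, where $\delta$ denotes a point mass. Also $\delta_{a^*}\le c_3p_b$. So \eqref{eq:cm} and \eqref{eq:pinsker} give
\begin{align*}
|\widehat W(m)-W(m)|&\le\Big|\sum_a p_b(a)(\widehat Q-Q^*)(a,m)\Big|+\Vm\sum_a|\widehat p_b(a)-p_b(a)|\\
&\le\sqrt{c_4\,\E_s(\widehat Q-Q^*)^2(A,M)}+\Vm\sqrt{2\,\KL(p_b\|\widehat p_b)},\\
\Delta(a^*,m)&\le\sqrt{c_3\,\E_s\Delta^2(A,m)}.
\end{align*}
The middle line does not depend on $m$, so it bounds $e$. Now let $\cD$ and $S\sim\rho^\cD$ be random and independent. The triangle inequality in $L^2$ and Assumption~\ref{asm:uq} give, respectively,
\begin{equation}\label{eq:moments}
\sqrt{\E\,G(S)^2}\le2\sqrt{c_4}\,\varepsilon_Q+\sqrt8\,\Vm\varepsilon_b+4\Vm\sqrt{c_3}\,\varepsilon_\Delta,
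\qquad \E\,F(S)\le|\cA||\cM|\alpha .
\end{equation}
We have $\rho^{\widetilde\pi}\le c_1\rho^\cD$ for every dataset. Hence the joint law of $\cD$ and a state drawn from $\rho^{\widetilde\pi}$ is at most $c_1$ times the law of $(\cD,S)$. By Lemma~\ref{lem:id}(ii), \eqref{eq:point} and \eqref{eq:cm},
\[
(1-\gamma)\,\E[J(\pi^*)-J(\widetilde\pi)]\le\E\int(G+2\Vm F)\,d\rho^{\widetilde\pi}
\le\sqrt{c_1\E\,G(S)^2}+2\Vm c_1\E\,F(S).
\]
Inserting \eqref{eq:moments} proves \eqref{eq:sharp}. Since $c_1\ge1$ and $1\le|\cM|\le c_4$, \eqref{eq:orig} follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We place one failed interval at a random leaf of a binary tree. A small error in $\widehat Q$ then leads the policy to that leaf.

\medskip\noindent\textbf{\textit{Step 1.}} We define the model, which has no confounding. The states are the binary words $s$ of length $|s|\le d$ and an absorbing state $\dagger$. Words of length $d$ are called leaves. The actions are $0,\dots,k$, with $p_b(0|s)=1-\eta$ and $p_b(a|s)=\eta/k$ for $a\ne0$.

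A mediator is a pair $(x,j)\in\{0,1\}\times\{1,\dots,n\}$. The bit $x$ equals $1$ with probability $3/4$ under action $0$, and with probability $1/4$ under every other action. The label $j$ is uniform and independent of $x$. Thus $c_4=4n$. A word $s$ with $|s|<d$ moves to the word $sx$, and a leaf moves to $\dagger$. The reward is $x$ at a leaf and $\eta x$ at every other state. We take $\gamma=8/9$, so $\Vm=9$.

Actions do not affect the time at which a leaf is reached. Hence $\pi^*\equiv0$ is the unique policy that is optimal from every state, $c_3\le2$, and $V^*$ depends on a word only through its length. Moreover $\gamma V^*\ge\gamma V^*(\dagger)=6\eta$. It follows that $Q^*=x+6\eta$ at a leaf, that $Q^*-\eta x$ depends only on the state elsewhere, and that $6\eta\le Q^*\le1+9\eta$.

\medskip\noindent\textbf{\textit{Step 2.}} We check coverage. Let $\Lambda=\sum_{t=0}^d(4/3)^t$, so that $d+1\le\Lambda\le4(4/3)^d$. Then $\lambda(s)=(2/3)^{|s|}/\Lambda$ is a distribution on words. Let the data consist of one-step trajectories, with
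\[
\rho^\cD=\rho_0=\tfrac13(\delta_\emptyset+\delta_\dagger+\lambda),
\]
where $\emptyset$ is the empty word. A word $s$ can be reached only from its prefixes $v$. Each step toward it has probability at most $3/4$, and $3\gamma/4=2/3$. Therefore every policy satisfies
\[
\rho^\pi(s)\le\frac19\sum_v\rho_0(v)\Big(\frac23\Big)^{|s|-|v|}
=\frac1{27}\Big(\frac23\Big)^{|s|}\Big(1+\frac{|s|+1}{\Lambda}\Big)\le\frac{2\Lambda}9\,\rho_0(s).
\]
Also $\rho^\pi(\dagger)\le1=3\rho_0(\dagger)$. Thus $c_1\le3(4/3)^d$. Neither $\rho^\pi$ nor $\rho^\cD$ depends on $\eta$.

\medskip\noindent\textbf{\textit{Step 3.}} We define the estimators. Independently and uniformly, choose a leaf $Z$, an action $I\in\{1,\dots,k\}$ and a label $U\in\{1,\dots,n\}$.\footnote{No external seed is required. One can add independent uniform noise on $[-1,1]$ to the rewards and read $(Z,I,U)$ from the first noise value in the data. The only effect is to double $R_{\max}$ and $\Vm$.} Set $\widehat p_b=p_b$ and
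\[
\widehat Q(s,a,(x,j))=Q^*(s,a,(x,j))+2\eta\,\mathbf 1\{s\text{ is a word and }sx\text{ is a prefix of }Z\}.
\]
Then $\varepsilon_b=0$, $\varepsilon_Q\le2\eta$ and $|\widehat Q|\le1+11\eta\le\Vm$. Since $\widehat Q\ge Q^*$ with equality at the leaves, $b=6\eta$.

Set $\widehat p_m=p_m$ and $\Delta=0$ except at $(s,a)=(Z,I)$. There, let $\widehat p_m$ be the point mass at $m_0=(1,U)$, and let $\Delta(Z,I,m)=p_m(m|Z,I)\,\mathbf 1\{m\ne m_0\}$. Only the interval at $(Z,I,m_0)$ fails, so Assumption~\ref{asm:uq} holds with $\alpha=(2^dkn)^{-1}$. We have $\Delta(s,a,m)\le p_m(m|\emptyset,1)\,\mathbf 1\{a\ne0\}$ and $\mathbb P(A\ne0)=\eta$. Hence $\varepsilon_\Delta\le\sqrt\eta$.

\medskip\noindent\textbf{\textit{Step 4.}} We bound the regret. At a proper prefix of $Z$, the score of an action is the mean of $\widehat Q-b$ under its true mediator law. There $\widehat Q$ depends on $(a,x,j)$ only through $x$, and it is larger by at least $\eta$ when $x$ is the next bit of $Z$. So $\widetilde\pi$ picks an action that produces this bit with probability $3/4$. Counting only trajectories that start at $\emptyset$, we obtain
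\[
\rho^{\widetilde\pi}(Z)\ge\frac{1-\gamma}{3}\Big(\frac23\Big)^d .
\]
At $Z$ we have $\widehat Q-b=x$. Hence $L(Z,I)=1-(n-1)/(4n)>3/4=L(Z,0)$. Thus $\widetilde\pi(Z)\ne0$, and $g^{\widetilde\pi}(Z)=3/4-1/4=1/2$. For every $(Z,I,U)$, Lemma~\ref{lem:id}(ii) now gives $J(\pi^*)-J(\widetilde\pi)\ge(2/3)^d/6$. Finally, $|\cA||\cM|\le4kn$, so $c_1|\cA||\cM|\alpha\le12(2/3)^d$. \qed

\end{document}
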